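# Sharp Complexity Thresholds for τ-Stationary Points of ℓ₀-Regularized Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\ell_0$-regularized optimization with an $L$-smooth and $\ell$-strongly convex loss, $\tau$-stationarity is necessary for global optimality when $\tau<1/L$. Zhou, Pan and Xiu showed that it is sufficient when $\tau\ge1/\ell$. We determine how far into the window between these values an algorithm can go. Fix $\kappa=L/\ell>1$ and let the dimension $n$ grow. Even if a $(1/\ell)$-stationary point is promised to exist, a randomized algorithm using derivatives of all orders needs $2^{n-o(n)}$ queries in the worst case to find a $\tau$-stationary point with any $\tau>1/L$. For least squares under the same promise, $\tau=(1+c/n)/L$ can be reached in polynomial time, while reaching $\tau=(1+K/n)/L$ is NP-hard. Here $c,K>0$ depend only on $\kappa$. If the promise is raised to $(1+\varepsilon)/\ell$ for a fixed small $\varepsilon>0$, and the gradient at the origin is polynomially bounded, the query complexity of finding the support of that point drops to $\Theta(\sqrt{(\kappa-1)/\varepsilon}\,\log n)$.

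**Keywords:** $\ell_0$-regularized optimization, $\tau$-stationary point, Newton method, Oracle complexity, NP-hardness

**Mathematical Subject Classification:** 90C26 · 90C46 · 90C60 · 68Q17

## 1 Introduction

Sparse models in signal processing and statistics are often fitted by solving

$$\min_{x\in\mathbb R^n}\ f(x)+\lambda\|x\|_0,\tag{1.1}$$

where $\lambda>0$ and $\|x\|_0$ is the number of non-zero entries of $x$. Throughout, $f$ belongs to the class $\mathcal F(\ell,L)$ of twice continuously differentiable functions with $\ell I\preceq\nabla^2f\preceq LI$, where $0<\ell<L$. We put $\kappa:=L/\ell$. The leading example is least squares,

$$f(x)=\|Ax-y\|^2,\tag{1.2}$$

with $A$ of full column rank.

Many methods for (1.1) search for a $\tau$-stationary point, that is, a fixed point of hard thresholding with step size $\tau$. This condition becomes stronger as $\tau$ grows. By Zhou, Pan and Xiu [23, Theorem 2.1], it passes from a necessary condition for global optimality to a sufficient one as $\tau$ crosses the window $[1/L,1/\ell]$.

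### 1.1 Selective Literature Review

**(a) Methods for (1.1).** Iterative hard thresholding converges to a $\tau$-stationary point for every $\tau<1/L$ [4, 14]. The Newton method NL0R of [23] is analysed for $\tau$ below a bound that is at most $1/(4L)$. Further Newton-type methods appear in [20, 21, 22]. For a quadratic with Hessian $H$, coordinate-wise minimizers are stationary with $\tau=1/\max_iH_{ii}$ [11, 12], which can be as small as $1/L$. At the other end of the window, stationarity is closely related to exactness of the Boolean or perspective relaxation [7, 17].

**(b) Lower bounds.** Sparse least squares is NP-hard [15] and hard to approximate [9]. Under a small-set expansion hypothesis, Lin, Mirrokni and Woodruff [13] recently showed that the sparsity overhead of efficient algorithms cannot be a sublinear power of the restricted condition number. These results concern the loss and sparsity of the output. They do not rule out finding a $\tau$-stationary point with $\tau$ slightly above $1/L$, since such a point need not be nearly optimal. For smooth convex minimization without the $\ell_0$ term, oracle lower bounds are given in [1, 2, 10, 16, 19].

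For $\tau>1/L$ there may be no $\tau$-stationary point (Example 2.1), so existence must be assumed. This resembles the study of stable instances by Bilu and Linial [6], and it leads to our question: if some point satisfies the sufficient condition of [23], how large a $\tau$ can an algorithm reach?

### 1.2 Contributions

First, for general losses, exceeding $1/L$ is essentially as expensive as enumerating all $2^n$ supports. Theorem 3.1 gives a lower bound of $2^{n-O(\sqrt n\log n)}$ queries for every fixed $\kappa>1$, under the promise that a $(1/\ell)$-stationary point exists. The algorithm may use randomness, derivatives of all orders and exact minimization on coordinate subspaces.

Second, for least squares under the same promise, the best value reachable in polynomial time is
$$\tau=\frac{1+\Theta(1/n)}{L}$$
for every fixed rational $\kappa>1$, unless P = NP. Theorem 4.1 attains this order with $O(n^2)$ Newton steps, and Theorem 4.2 proves the matching hardness. The constants depend on $\kappa$.

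Third, $1/\ell$ is exactly the largest promise under which the exponential bound holds. Suppose that a $(1+\varepsilon)/\ell$-stationary point exists, where $0<\varepsilon\le\min\{1,(\kappa-1)/16\}$, and that $\|\nabla f(0)\|^2\le\lambda\ell n^2$. For $n$ large in terms of $\kappa$ and $\varepsilon$, finding its support takes
$$\Theta\Big(\sqrt{(\kappa-1)/\varepsilon}\ \log n\Big)$$
queries, with absolute constants (Theorems 5.1 and 5.2). Gradients suffice for the upper bound, and the lower bound allows all derivatives.

The two algorithms are assembled from known tools, which we credit where they are used. To our knowledge, the three lower bounds and the guarantee of Theorem 4.1 are new.

### 1.3 Organization and Notation

Section 2 collects facts about stationarity and introduces the losses used in all three lower bounds. Sections 3, 4 and 5 prove the results in the order above, and Section 6 concludes.

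Let $\mathbb N_n:=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, the closed ball is $B(x,r)$, and the all-ones vector is $\mathbf 1$. We write $t_+:=\max\{t,0\}$. For a closed convex set $C$, $\Pi_C$ is the projection onto $C$, and $\iota_C$ equals $0$ on $C$ and $+\infty$ elsewhere. For $T\subseteq\mathbb N_n$, the minimizer of $f$ over vectors supported in $T$ is denoted by $x^T$.

## 2 Optimality

### 2.1 τ-stationary point

By [23, Lemma 2.1], $x$ is a $\tau$-stationary point of (1.1) exactly when

$$\begin{cases}\nabla_if(x)=0\ \text{ and }\ |x_i|\ge\sqrt{2\tau\lambda},& i\in\operatorname{supp}(x),\\ |\nabla_if(x)|\le\sqrt{2\lambda/\tau},& i\notin\operatorname{supp}(x).\end{cases}\tag{2.1}$$

Such a point is also stationary for every smaller $\tau$, and it equals $x^T$ for $T=\operatorname{supp}(x)$. We therefore only ask an algorithm to output an index set $T$.

A *query* at $x$ returns $f(x)$ and all derivatives of $f$ at $x$. Algorithms know $\ell$, $L$, $\lambda$ and the promise. They may be randomized, and computation between queries is free.

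Replacing $f(x)$ by $f(\sqrt{2\lambda/\ell}\,x)/(2\lambda)$ turns $\tau$ into $\tau\ell$ in (2.1). Hence all proofs use the normalization

$$\ell=1,\qquad L=\kappa,\qquad\lambda=1/2,$$

in which the window is $[1/\kappa,1]$. We also set

$$s:=\sqrt\kappa,\qquad\theta:=\frac1{s+1},\qquad w(x):=\kappa x-\nabla f(x).$$

Substituting $w$ into (2.1) gives the following test.

**Lemma 2.1.** *Let $\gamma:=\sqrt{\tau\kappa}$ and $w:=w(x)$. Then $x$ is $\tau$-stationary if and only if every $i$ satisfies*

$$\big(x_i=w_i/\kappa\ \text{ and }\ |w_i|\ge s\gamma\big)\quad\text{or}\quad\big(x_i=0\ \text{ and }\ |w_i|\le s/\gamma\big).\tag{2.2}$$

Thus, for $\tau>1/\kappa$, every $|w_i|$ must avoid the interval $(s/\gamma,s\gamma)$ around $s$.

**Example 2.1.** Let $n=1$ and $f(x)=\frac\kappa2(x-1/s)^2$. Then $w\equiv s$, so no point is $\tau$-stationary with $\tau>1/\kappa$.

### 2.2 A family of losses

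For a closed proper convex function $k$, consider the Moreau envelope

$$\psi_k(x):=\min_p\Big\{k(p)+\frac{\kappa-1}2\|x-p\|^2\Big\},$$

and let $P_k(x)$ be the minimizer. The function $\psi_k$ is convex, and its gradient $(\kappa-1)(x-P_k(x))$ is $(\kappa-1)$-Lipschitz.

Let $Z$ be a random vector with a smooth radial density supported in $B(0,1)$. For $0\le\eta\le1$, define

$$f_{k,\eta}(x):=\tfrac12\|x-\mathbf 1\|^2+\mathbb E\,\psi_k(x+\eta Z).\tag{2.3}$$

For $\eta>0$ this is a $C^\infty$ member of $\mathcal F(1,\kappa)$, and $\|\nabla f_{k,\eta}-\nabla f_{k,0}\|\le(\kappa-1)\eta$ everywhere. If two envelopes agree on $B(x,2)$, the corresponding losses agree on $B(x,1)$, so a query at $x$ cannot distinguish them.

**Lemma 2.2.** *Let $k=\iota_C$ for a non-empty closed convex set $C$, and let $f=f_{k,\eta}$. For a point $x$, put $p:=\mathbb E\,\Pi_C(x+\eta Z)\in C$ and $\nu:=x-p$. Then the following hold.*

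1) *$w(x)=\mathbf 1+(\kappa-1)p$. If some $p_i=\theta$, then $x$ is not $\tau$-stationary for any $\tau>1/\kappa$.*

2) *If $x\in\{0,1\}^n$ and $B(x,\eta)\subseteq C$, then $x$ is $1$-stationary.*

3) *If $x=x^T$, then $p_i=1-\kappa\nu_i$ for $i\in T$, and $p_i=-\nu_i$ for $i\notin T$.*

**Proof.** Since $\mathbb EZ=0$, we have $\nabla f(x)=x-\mathbf 1+(\kappa-1)\nu$. This gives the formula in 1). The rest of 1) follows from $1+(\kappa-1)\theta=s$ and Lemma 2.1. In 2) we have $\nu=0$, so $\nabla f(x)=x-\mathbf 1$ and (2.1) holds with $\tau=1$. Claim 3) restates that $\nabla_if(x)=0$ on $T$ and $x_i=0$ off $T$. ∎

## 3 Exponential Lower Bound

We hide one vertex of the unit cube just outside a symmetric convex body. Hiding a vertex is a standard device for integer feasibility; see [3]. Here a further property is needed, because an algorithm may return any point that is stationary beyond $1/L$. We give the body a sharp rim that disqualifies all $2^n$ supports of the unperturbed problem.

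**Theorem 3.1 (No progress beyond $1/L$).** *Fix $0<\ell<L$ and $\lambda>0$. There is $K=K(\kappa)$ such that, for all sufficiently large $n$, some finite family of $C^\infty$ functions in $\mathcal F(\ell,L)$ has the following properties.*

1) *For every member, (1.1) has a $(1/\ell)$-stationary point.*

2) *Let an algorithm make at most $q$ queries to a uniformly random member and output $T$. The probability that $x^T$ is $\tau$-stationary for some $\tau>1/L$ is at most*
$$(q+1)\,2^{-n+K\sqrt n\log n}.$$

*Claim 2) remains true if a query may also ask for $x^S$ for any set $S$.*

**Proof.** Let $N:=n-1$, and let a prime denote the first $N$ coordinates of a vector. Put $o:=(\frac12,\dots,\frac12,\theta)$ and $R:=\sqrt N/2-4\kappa$. Define

$$C_0:=o+\{(a,b)\in\mathbb R^N\times\mathbb R:\ \|a\|+|b|\le R,\ |b|\le R/2\}.$$

For $\sigma\in\{\pm1\}^N$, let

$$v_\sigma:=o+(\sigma/2,-\theta)\in\{0,1\}^n,\qquad C_\sigma:=\operatorname{conv}\big(C_0\cup B(v_\sigma,1)\big).$$

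Let $f_0$ and $f_\sigma$ be the losses (2.3) for the indicators of these sets, with $\eta=1$. The family is $\{f_\sigma\}$. Claim 1) follows from Lemma 2.2 2) at $v_\sigma$.

Write $r(z):=z-\Pi_{C_0}(z)$, which is a $1$-Lipschitz map. The set $C_0-o$ is invariant under orthogonal maps of $a$ and reflection of $b$, and it is closed under shrinking either part. Hence, at $z=o+(a,b)$, the vector $r'(z)$ is a non-negative multiple of $a$, and $r_n(z)$ is a non-negative multiple of $b$.

**Step 1: $f_0$ has no $\tau$-stationary point with $\tau>1/\kappa$.** Let $x=x^T$ for $f_0$, and take $p,\nu$ from Lemma 2.2. Note that $\nu=\mathbb E\,r(x+Z)$.

Let $e$ be the $0/1$ indicator vector of $T$. We have $\|e'-o'\|=\sqrt N/2$ and $\|p'-o'\|\le R$. Lemma 2.2 3) therefore gives

$$\kappa\|\nu'\|\ge\|p'-e'\|\ge4\kappa.\tag{3.1}$$

We next show that $|x_n-\theta|\le1$. This is clear if $n\notin T$. If $n\in T$, then $x_n=1-(\kappa-1)\nu_n$. The inequality $x_n>\theta+1$ would give $\nu_n\ge0$ and so $x_n\le1$. The inequality $x_n<\theta-1$ would give $\nu_n\le0$ and so $x_n\ge1$. Both are contradictions.

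Now take any $z=o+(a,b)\in B(x,1)$. Then $|b|\le2$. Also $\|r(z)-\nu\|\le2$, so (3.1) yields $\|r'(z)\|\ge2$.

Projection onto $\{\|a\|+|b|\le R\}$ replaces $\|a\|$ and $|b|$ by $(\|a\|-h)_+$ and $(|b|-h)_+$ for some $h\ge0$. Since $|b|\le2\le R/2$, this is also the projection onto $C_0-o$. Moreover $h\ge\|r'(z)\|\ge2\ge|b|$. Thus the last coordinate of $\Pi_{C_0}(z)$ is $\theta$. Averaging gives $p_n=\theta$, and Lemma 2.2 1) applies.

**Step 2: each point sees few vertices.** Call $\sigma$ *visible* from $x$ if some $z=o+(a,b)\in B(x,2)$ satisfies $\operatorname{dist}(z,C_\sigma)<\operatorname{dist}(z,C_0)$. If $\sigma$ is not visible, then $f_\sigma=f_0$ on $B(x,1)$.

Let $\sigma$ be visible through $z$, and put $r:=r(z)\neq0$. The ball $B(v_\sigma,1)$ must contain a point strictly beyond the supporting hyperplane of $C_0$ with normal $r$. Otherwise $\Pi_{C_0}(z)$ would also be the projection onto $C_\sigma$. Consequently,

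$$\tfrac12\langle r',\sigma\rangle+\|r'\|+2|r_n|\ \ge\ \langle r,v_\sigma-o\rangle+\|r\|\ >\ \max\Big\{R\|r'\|,\ \tfrac R2(\|r'\|+|r_n|)\Big\}.\tag{3.2}$$

Use the second term of the maximum together with $\frac12\langle r',\sigma\rangle\le(R+4\kappa)\|r'\|$. This gives

$$(R/2-2)|r_n|<(R/2+4\kappa+1)\|r'\|.$$

For large $n$ it follows that $r'\ne0$ and $|r_n|\le2\|r'\|$. The first term of the maximum in (3.2) now gives $\langle\sigma,a/\|a\|\rangle>\sqrt N-8\kappa-10$. Therefore

$$\big\|\sigma-\sqrt N\,a/\|a\|\big\|^2\le2(8\kappa+10)\sqrt N.\tag{3.3}$$

We also have $\|a\|>R/2$. Indeed, if $\|a\|\le R/2$, the projection only clips $b$, and then $r'=0$.

Any two vectors $a$ arising from $B(x,2)$ differ by at most $4$. Since their norms exceed $R/2$, the corresponding vectors $\sqrt N\,a/\|a\|$ differ by $O(1)$. By (3.3), any two sign vectors visible from $x$ have Hamming distance $O(\kappa\sqrt N)$. Hence at most $V=n^{O(\kappa\sqrt n)}$ sign vectors are visible from any one point.

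**Step 3: counting.** Fix the random bits of the algorithm and run it on $f_0$ for at most $q$ queries. Record each query point, recording $x^S$ for a set query. If the algorithm outputs $T$, record $x^T$ as well. All these minimizers are taken for $f_0$.

Suppose $\sigma$ is visible from none of the recorded points. Then $f_\sigma=f_0$ near each of them. By convexity, the recorded restricted minimizers are also those of $f_\sigma$. The run on $f_\sigma$ is thus identical, and its output fails by Step 1. The success probability is at most $(q+1)V/2^N$. Averaging over the random bits proves 2). ∎

## 4 Least Squares

One second-order query reveals a quadratic completely, so for (1.2) the relevant measure is running time. We show that $1/L$ can now be exceeded, by a relative amount of order $1/n$.

### 4.1 Algorithm Design

The method below changes one index at a time, as in single best replacement [18]. Computing $x^T$ amounts to one full Newton step on the stationary equation of [23].

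> **Algorithm 1. Single-index Newton method**
>
> Give $\tau>0$ and set $T=\mathbb N_n$.
>
> **Step 1.** Compute $x=x^T$.
>
> **Step 2.** If some $i\in T$ has $x_i^2<2\tau\lambda$, remove one such $i$ from $T$ and go to Step 1.
>
> **Step 3.** If some $i\notin T$ has $(\nabla_if(x))^2>2\lambda/\tau$, add one such $i$ to $T$ and go to Step 1.
>
> **Step 4.** Return $x$.

The analysis separates two kinds of coordinates. If the curvature of a coordinate is below $L$ by a relative amount of order $1/n$, changing it gives descent directly. Otherwise the coordinate is almost decoupled from the rest, and it inherits a margin from the promised point.

**Theorem 4.1 (Finite termination beyond $1/L$).** *Let $f\in\mathcal F(\ell,L)$ be quadratic, and suppose (1.1) has a $\tau_*$-stationary point with $\tau_*>1/L$. Choose*

$$\omega:=1-\frac1{\sqrt{\tau_*L}},\qquad0<c\le\frac{\omega^2}{32\kappa^2},\qquad\tau:=\frac{1+c/n}L.$$

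*Then Algorithm 1 returns a $\tau$-stationary point after at most $2n^2/c$ changes of $T$.*

**Proof.** Let $H$ be the Hessian, $x^\circ$ the minimizer of $f$, and $x^*$ the promised point. Put $\gamma^2:=1+c/n$ and

$$\Phi(T):=f(x^T)-f(x^\circ)+|T|/2.$$

Then $\Phi\ge0$ and $\Phi(\mathbb N_n)=n/2$. We show by induction that each change lowers $\Phi$ by at least $c/(4n)$.

Let $x=x^T$, let $i$ be the index being changed, and put $z:=|w_i(x)|/s$. A removal requires $z<\gamma$, and an addition requires $z>1/\gamma$. For a removal, compare the new minimizer with $x$ after setting $x_i$ to zero. For an addition, compare it with $x$ after minimizing along coordinate $i$. This gives

$$\Delta\Phi\le\frac12\Big(\frac{H_{ii}}\kappa z^2-1\Big)\ \text{ for a removal},\qquad\Delta\Phi\le\frac12\Big(1-\frac\kappa{H_{ii}}z^2\Big)\ \text{ for an addition}.\tag{4.1}$$

**Case i)** $H_{ii}\le\kappa\gamma^{-4}$. The bounds in (4.1) are at most $(\gamma^{-2}-1)/2$ and $(1-\gamma^2)/2$ respectively. Both are at most $-c/(4n)$.

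**Case ii)** $H_{ii}>\kappa\gamma^{-4}\ge\kappa(1-2c/n)$. The matrix $W:=\kappa I-H$ satisfies $0\preceq W\preceq\kappa I$. Its $i$th row therefore has squared norm at most $\kappa W_{ii}\le2c\kappa^2/n$.

By induction $\Phi(T)\le n/2$, so $\|x-x^\circ\|\le\sqrt n$. By (2.1), $\|x^*-x^\circ\|\le\|\nabla f(x^*)\|\le s\sqrt n$. Since $w(x)-w(x^*)=W(x-x^*)$, we obtain

$$\frac{|w_i(x)-w_i(x^*)|}s\le\frac{\kappa\sqrt{2c/n}\cdot2s\sqrt n}s\le\frac\omega2.$$

By Lemma 2.1, $|w_i(x^*)|/s$ is at least $1+\omega$ or at most $1-\omega$. Hence either $z\ge1+\omega/2\ge\gamma$, or $z\le1-\omega/2\le1/\gamma$. A removal must therefore have $z\le1/\gamma$, and an addition must have $z\ge\gamma$. As $H_{ii}\le\kappa$, (4.1) gives the same decrease as in Case i).

The bound on the number of changes follows. At termination, (2.1) holds. ∎

For fixed rational $c$ and rational data, the algorithm runs in polynomial time, because each $x^T$ solves a principal subsystem of the original normal equations.

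### 4.2 NP-hardness

We use the following form of the PCP theorem [8, Proposition 2.1.2]. Consider 3-CNF formulas with three distinct variables in each clause and five occurrences of each variable. For some rational $\rho\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\rho$ of the clauses.

**Theorem 4.2 (The order $1/n$ is optimal).** *For every rational $\kappa>1$ there is $K=K(\kappa)$ with the following property. Consider rational instances of (1.1)–(1.2) with $\lambda=1/2$ whose Hessian has extreme eigenvalues $\ell=1$ and $L=\kappa$. It is NP-hard to distinguish between these cases:*

1) *a $(1/\ell)$-stationary point exists;*

2) *no $\tau$-stationary point exists with $\tau\ge(1+K/n)/L$.*

**Proof.** The reduction makes one scalar $t$ measure the violated clauses. A grid of $\Theta(n)$ multiples of $t$ then places some coordinate within $O(1/n)$ of the forbidden value $\theta$. Constants in $O(\cdot)$ depend only on $\kappa$.

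**Step 1: construction.** Take a formula as above with $m$ clauses, where $m$ may be assumed large. Give each clause $c$ two new variables $\zeta_c,\zeta_c'$, and let $\xi$ list all old and new variables. Write the literals of $c$ as affine functions $l_1,l_2,l_3$ of the form $\xi_j$ or $1-\xi_j$, and put

$$d_c(\xi):=l_1+l_2+l_3-1-\zeta_c-\zeta'_c.$$

Each $d_c$ involves five variables with coefficients $\pm1$, and each variable occurs in at most five of these forms. On Boolean vectors, $d_c$ is an integer of modulus at most $3$. The two new variables can be chosen to make it zero exactly when $c$ is satisfied.

Set

$$M:=\lceil1300\kappa^2\rceil,\qquad t_0:=\frac\rho{3\kappa},\qquad D:=\Big\lfloor\frac{mt_0^2}3\Big\rfloor,\qquad a_e:=\frac e{Dt_0}\quad(e=-D,\dots,D).$$

Then $\sum_ea_e^2\le3D/t_0^2\le m$. Let $C\subseteq\mathbb R^n$ be the affine subspace, parametrized by real $(\xi,t)$, whose points have the following coordinates:

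- $M$ copies of each $\xi_j$;
- the two numbers $t+d_c(\xi)$ and $t-d_c(\xi)$ for each clause $c$;
- the number $a_et$ for each $e$.

Thus $n=\Theta(m)$. Use the loss (2.3) with $k=\iota_C$ and $\eta=0$:

$$f(x)=\tfrac12\|x-\mathbf 1\|^2+\tfrac{\kappa-1}2\|x-\Pi_C(x)\|^2.$$

Its Hessian has eigenvalues $1$ and $\kappa$. The affine map $\Pi_C$ is rational and computable in polynomial time. Writing $1/2$ and $(\kappa-1)/2$ as sums of rational squares puts $f$ in the form (1.2).

If the formula is satisfiable, choose a Boolean $\xi$ with all $d_c(\xi)=0$, and take $t=0$. This gives a $0/1$ vector in $C$, so case 1) holds by Lemma 2.2 2).

From now on, suppose that every assignment violates at least $\rho m$ clauses, and let $x$ be $\tau$-stationary with $\tau>1/\kappa$. Let $p=\Pi_C(x)$ have parameters $(\xi,t)$, and put $\nu=x-p$.

**Step 2: coordinate relations.** By Lemmas 2.1 and 2.2,

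$$x_i=\begin{cases}\big(1+(\kappa-1)p_i\big)/\kappa,&\text{if }p_i>\theta\text{ or }p_i<-1/(s-1),\\0,&\text{otherwise.}\end{cases}\tag{4.2}$$

In the first case $\nu_i=(1-p_i)/\kappa$, and in the second $\nu_i=-p_i$. Since $\theta>1/(\kappa+1)$ and $1/(s-1)>1/(\kappa-1)$, in both cases

$$|\nu_i|\le|p_i|,\qquad\operatorname{dist}(p_i,\{0,1\})\le\kappa|\nu_i|.\tag{4.3}$$

By (4.2), the $M$ copies of $\xi_j$ share one residual $\nu_j$. Denote the residuals of the clause coordinates by $\nu_c^\pm$, and those of the grid coordinates by $\nu_e$. As $\nu$ is orthogonal to the directions of $C$,

$$M\nu_j+\sum_c\frac{\partial d_c}{\partial\xi_j}(\nu_c^+-\nu_c^-)=0,\qquad\sum_c(\nu_c^++\nu_c^-)+\sum_ea_e\nu_e=0.\tag{4.4}$$

**Step 3: $|t|\ge t_0$.** Suppose instead that $|t|<t_0<1/(3\kappa)$. Round $\xi$ to a nearest Boolean vector $\bar\xi$, and let $\delta:=\|\xi-\bar\xi\|_\infty$. By (4.3), $|\nu_c^\pm|\le4+5\delta$. The first equation in (4.4) and (4.3) give

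$$M\delta\le10\kappa(4+5\delta).$$

Hence $\delta<1/(30\kappa)$, and $|d_c(\xi)-d_c(\bar\xi)|<1/(6\kappa)$ for every $c$.

If $d_c(\bar\xi)=0$, then $|t\pm d_c(\xi)|<1/(2\kappa)<\theta$. Both clause coordinates $x_c^\pm$ are then zero.

If $d_c(\bar\xi)\ne0$, then $t+|d_c(\xi)|>1/2>\theta$. By (4.2), the sum $x_c^++x_c^-$ equals

$$\frac{1+(\kappa-1)(t+|d_c(\xi)|)}\kappa\qquad\text{or}\qquad\frac{2+2(\kappa-1)t}\kappa,$$

and both values are at least $1/\kappa$. At least $\rho m$ clauses are of this kind. The second equation in (4.4), together with $|\nu_e|\le|a_et|$, now yields

$$\frac{\rho m}\kappa\le\sum_c(x_c^++x_c^-)=2mt-\sum_ea_e\nu_e\le3m|t|.$$

This contradicts $|t|<t_0$.

**Step 4: the grid nearly hits $\theta$.** The point $x$ minimizes $f$ on its support, so $f(x)\le f(0)$. Taking the parameters $(0,0)$ shows that $\operatorname{dist}^2(0,C)\le18m$, so $f(0)=O(n)$. Hence $\|x\|$, $\|\nu\|$ and $\|p\|$ are $O(\sqrt n)$. The clause coordinates give $\|p\|^2\ge2mt^2$, and so $|t|=O(1)$.

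The numbers $a_et$ form an arithmetic progression with spacing $|t|/(Dt_0)=O(1/n)$. By Step 3, it extends from at most $-1$ to at least $1$. Some coordinate therefore has $p_i=\theta+O(1/n)$, that is, $w_i(x)=s+O(1/n)$. Lemma 2.1 forces $\tau\kappa\le1+O(1/n)$. This is case 2) for a suitable $K$. ∎

**Remark 4.1.** Given $T$, one can compute $x^T$ and check (2.1) in polynomial time. Thus finding a $(1+K/n)/L$-stationary point is NP-hard even under the promise in case 1). Also, for each fixed rational $\tau\in(1/\kappa,1]$, deciding whether an instance in Theorem 4.2 has a $\tau$-stationary point is NP-complete.

## 5 Complexity Above the Window

We now promise a $(1+\varepsilon)/\ell$-stationary point with $0<\varepsilon\le1$. By [23, Theorem 2.1], it is the unique global minimizer of (1.1). Put

$$Q:=\sqrt{(\kappa-1)/\varepsilon}.$$

### 5.1 Algorithm Design

We apply restarted FISTA [5] to the reverse Huber relaxation of [7, 17]. In our normalization this relaxation is

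$$G(x):=\Big(f(x)-\tfrac12\|x\|^2\Big)+\sum_i\varphi(x_i),\qquad\varphi(t):=\frac{t^2+1-(1-|t|)_+^2}2.$$

The first part is convex and $(\kappa-1)$-smooth. The function $\varphi$ is convex, equals $|t|$ on $[-1,1]$, and satisfies $\varphi(t)\ge\max\{|t|,t^2/2\}$. Exactness of such relaxations under a threshold condition goes back to [17]. We need a quantitative version.

**Lemma 5.1 (Quadratic growth).** *If $x^*$ is $(1+\varepsilon)$-stationary, then $G(x)-G(x^*)\ge\frac\varepsilon8\|x-x^*\|^2$ for all $x$.*

**Proof.** Let $b:=\sqrt{1+\varepsilon}$ and $v:=x^*-\nabla f(x^*)$. Convexity of the first part of $G$ gives

$$G(x)-G(x^*)\ge\sum_iE_i,\qquad E_i:=\varphi(x_i)-\varphi(x_i^*)-v_i(x_i-x_i^*).$$

If $x_i^*=0$, then $|v_i|\le1/b$. Hence $E_i\ge(1-1/b)\varphi(x_i)\ge(1-1/b)x_i^2/2$.

Otherwise $v_i=x_i^*$ and $|x_i^*|\ge b$. Then $b(1-|x_i|)_+\le|x_i-x_i^*|$, so

$$E_i=\tfrac12(x_i-x_i^*)^2-\tfrac12(1-|x_i|)_+^2\ge\tfrac12(1-b^{-2})(x_i-x_i^*)^2.$$

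Finally, $1-b^{-2}\ge1-1/b\ge\varepsilon/4$ for $0<\varepsilon\le1$. ∎

**Theorem 5.1 (Upper bound).** *Let $f\in\mathcal F(\ell,L)$, and suppose (1.1) has a $(1+\varepsilon)/\ell$-stationary point $x^*$ with $0<\varepsilon\le1$. Then $\operatorname{supp}(x^*)$ can be found deterministically with*

$$O\Big((1+Q)\log\big(2n+\|\nabla f(0)\|^2/(\lambda\ell)\big)\Big)$$

*gradient evaluations, where the constant is absolute.*

**Proof.** By Lemma 5.1, $x^*$ minimizes $G$. By [5, Theorem 4.4], $j$ steps of FISTA from $x^0$ give

$$G(x^j)-G(x^*)\le\frac{2(\kappa-1)\|x^0-x^*\|^2}{(j+1)^2}.$$

Together with Lemma 5.1, this shows that $\lceil8Q\rceil$ steps halve the distance to $x^*$.

Strong convexity and (2.1) give $\|x^*\|\le R_0:=\|\nabla f(0)\|+\sqrt n$. Start at $0$ and perform $\lceil\log_2(4R_0)\rceil$ such runs in succession. The resulting point $x$ is within $1/4$ of $x^*$. Non-zero entries of $x^*$ exceed $1$ in modulus, so $\operatorname{supp}(x^*)=\{i:|x_i|>1/2\}$. ∎

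### 5.2 Matching lower bound

The next construction adapts Nesterov's chain [16], with random directions and flat regions as in [19] and smoothing as in [1, 10]. Since the $\ell_0$ term is not rotation invariant, the hidden directions are sign patterns on disjoint blocks. These patterns encode the support.

**Theorem 5.2 (Lower bound).** *Fix $0<\ell<L$, $\lambda>0$ and $0<\varepsilon\le\min\{1,(\kappa-1)/16\}$. For all sufficiently large $n$, some finite family of $C^\infty$ functions in $\mathcal F(\ell,L)$ has the following properties.*

1) *Every member satisfies $\|\nabla f(0)\|^2\le\lambda\ell n^2$, and (1.1) has a $(1+\varepsilon)/\ell$-stationary point.*

2) *An algorithm making at most $(Q/40)\ln n$ queries to a uniformly random member outputs the support of that point with probability at most $1/n$.*

**Proof.** Constants in $O(\cdot)$ may depend on $\kappa$ and $\varepsilon$. Put $\beta:=2/Q\le1/2$.

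**Step 1: construction.** Let $n_2$ be the largest even integer not exceeding $\beta n/8$. For $j\ge2$, let $n_{j+1}$ be the largest even integer not exceeding $(1-\beta)^2n_j$. Let $J$ be the last index with $n_J\ge n^{2/3}$, and put $n_1:=n-\sum_{j=2}^Jn_j\ge7n/8$.

For large $n$ and $2\le j\le J$, we have $n_{j+1}\ge(1-\beta)^3n_j\ge e^{-6\beta}n_j$. Therefore

$$J-2\ge\frac Q{36}\ln n-O(1)\ge\frac Q{40}\ln n.\tag{5.1}$$

The numbers $r_j:=\sqrt{n_j}$ satisfy $r_{j+1}\le(1-\beta)r_j$ for $1\le j<J$.

Split the coordinates into blocks of sizes $n_1,\dots,n_J$, and draw $z\in\{\pm1\}^n$ as follows. On block 1, all entries are $+1$. Every other block is divided into pairs, and each pair is independently $(1,-1)$ or $(-1,1)$ with equal probability. Let $u_j$ equal $z/r_j$ on block $j$ and zero elsewhere. The vectors $u_j$ are orthonormal, and $z=\sum_jr_ju_j$.

Put $c_j:=\varepsilon\sum_{i=j+1}^Jr_i$ and $\Delta_j:=(r_j-r_{j+1})/2$. Define

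$$k(p):=-c_0\langle u_1,p\rangle+\sum_{j=1}^{J-1}c_j\big(\langle u_j-u_{j+1},p\rangle-\Delta_j\big)_++\iota_{B(0,3\sqrt n)}(p).\tag{5.2}$$

The family consists of the losses $f_{k,\eta}$, with a small $\eta>0$ chosen below. The geometric decay of $r_j$ gives $\sum_jc_j=O(\sqrt n)$ and, for $1\le j<J$,

$$\frac{c_{j-1}}{\kappa-1}\le\frac{r_j}{\beta Q^2}=\frac{\beta r_j}4\le\frac{\Delta_j}2,\qquad\Delta_j\ge\frac\beta2n^{1/3}.\tag{5.3}$$

**Step 2: the promised point.** Let $x^*:=(1+\varepsilon)(\mathbf 1+z)/2$ and $p^*:=x^*+Q^{-2}z$. Then $\|p^*\|<3\sqrt n$, and

$$\langle u_j,p^*\rangle=\Big(\frac{1+\varepsilon}2+Q^{-2}\Big)r_j+\frac{1+\varepsilon}2\langle u_j,\mathbf 1\rangle.$$

Here $\langle u_j,\mathbf 1\rangle$ is positive for $j=1$ and zero for $j\ge2$. Hence every hinge in (5.2) is strictly active at $p^*$. Telescoping gives

$$\nabla k(p^*)=-\varepsilon z=(\kappa-1)(x^*-p^*).$$

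Thus $P_k(x^*)=p^*$ and $\nabla f_{k,0}(x^*)=x^*-\mathbf 1-\varepsilon z$.

Where $z_i=1$, we have $x_i^*=1+\varepsilon$ and the gradient vanishes. Where $z_i=-1$, we have $x_i^*=0$ and the gradient has modulus $1-\varepsilon$. So (2.1) holds for $\tau=1+\varepsilon$ with strict inequalities.

Passing from $f_{k,0}$ to $f_{k,\eta}$ moves the minimizer on this support, and the gradient there, by $O(\eta)$. A sufficiently small $\eta\in(0,1]$, independent of $z$, therefore preserves stationarity and the support. Since $\|P_k\|\le3\sqrt n$, we also have $\|\nabla f_{k,\eta}(0)\|=O(\sqrt n)$. This proves 1).

**Step 3: a query reveals at most one new block.** For $2\le j<J$, let $k_j$ be (5.2) with the hinges of index at least $j$ deleted. It depends only on $u_1,\dots,u_j$. We claim that

$$|\langle u_i,x\rangle|\le n^{-1/4}\|x\|\ \text{ for all }i\ge j\quad\Longrightarrow\quad\psi_k=\psi_{k_j}\text{ on }B(x,2).\tag{5.4}$$

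Let $\tilde x\in B(x,2)$ and $p:=P_{k_j}(\tilde x)$. The optimality condition for $p$ reads

$$\tilde x=(1+\alpha)p+\frac g{\kappa-1},$$

where $\alpha\ge0$ and $g$ is a subgradient of the piecewise linear part of $k_j$. Both $\|p\|$ and $\|g\|$ are $O(\sqrt n)$, so $\|\tilde x\|/(1+\alpha)=O(\sqrt n)$. For $i\ge j$, the hypothesis of (5.4) then gives

$$\frac{|\langle u_i,\tilde x\rangle|}{1+\alpha}\le\frac{n^{-1/4}\|\tilde x\|+4}{1+\alpha}=O(n^{1/4}).$$

We have $\langle u_i,g\rangle=0$ for $i>j$, and $\langle u_j,g\rangle\in[-c_{j-1},0]$. With (5.3), this yields

$$\langle u_j,p\rangle\le\Delta_j/2+O(n^{1/4}),\qquad|\langle u_i,p\rangle|=O(n^{1/4})\quad(i>j).$$

By the second bound in (5.3), all deleted hinges vanish at $p$ when $n$ is large. Since $k\ge k_j$ and $k(p)=k_j(p)$, the two envelopes agree at $\tilde x$. This proves (5.4).

**Step 4: counting.** Fix the random bits of an algorithm that makes at most $J-2$ queries. Consider a simulated run in which the $j$th query is answered using $f_{k_{j+1},\eta}$. That query is independent of $u_{j+1},\dots,u_J$.

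For fixed $x$ and $i\ge2$, Hoeffding's inequality gives

$$\Pr\big(|\langle u_i,x\rangle|>n^{-1/4}\|x\|\big)\le2e^{-n_i/(4\sqrt n)}\le2e^{-n^{1/6}/4}.$$

By (5.4) and a union bound, the simulated and true runs coincide except with probability at most $2J^2e^{-n^{1/6}/4}$.

The simulated output is independent of $u_J$. It therefore matches the support on block $J$ with probability at most $2^{-n_J/2}$. The sum of these two probabilities is below $1/n$ for large $n$. Averaging over the random bits and using (5.1) proves 2). ∎

## 6 Conclusion

Both constants in the optimality theorem of Zhou, Pan and Xiu are computational thresholds. For general losses in $\mathcal F(\ell,L)$, no derivative-based method can guarantee stationarity beyond $1/L$ without nearly exhaustive search, even when their sufficient condition is satisfiable. For least squares under that promise, the improvement attainable in polynomial time is a factor $1+\Theta(1/n)$, unless P = NP. Once the promise exceeds $1/\ell$ by a fixed small relative margin $\varepsilon$, and the initial gradient is polynomially bounded, the optimal support costs $\Theta(\sqrt{(\kappa-1)/\varepsilon}\,\log n)$ queries in high dimension.

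These are worst-case statements about locating the support. They are consistent with the local quadratic convergence of Newton steps after the support has been found. We have not determined the best constants $c$ and $K$ in Section 4, or the true lower-order term in the exponent of Theorem 3.1.
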